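\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}[1]{\mathtt{#1}}
\newcommand{\lap}{\mathtt{L}_{\mathtt{S}}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\bf A Short Proof of Consistency for Meta Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta clustering groups learners by the regression functions behind their local datasets. The main theorem of Ye, Ghanadan and Ding states that their Select-Exchange-Cluster (SEC) method finds these groups with probability tending to one. We give a short, self-contained proof. For every fixed tuning parameter, the similarity matrix converges to a Gaussian kernel matrix whose column space is spanned by the cluster indicators. The eigenvalue equation then gives the clusters directly. We make explicit a condition on training errors that the original proof uses, and show that the theorem is false without it. When the number of clusters is unknown, we show that the originally proposed penalized criterion is inconsistent, and that counting eigenvalues works for the same range of penalties.
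\end{abstract}

\noindent{\it Keywords:} Collaborative learning; Exact recovery; Gaussian kernel; Meta clustering; Spectral clustering.

\section{Introduction}

A learner with a small regression dataset can benefit from other learners whose data follow the same regression function. It must first find out which learners these are. \citet{YGD} called this problem \textit{meta clustering} and proposed the SEC method for it. Each learner fits a model, the models are tried on one another's data, and spectral clustering is applied to the resulting similarities. Their Theorem~4 asserts that the output is the true partition with probability tending to one.

The original proof treats the similarity matrix as nearly block diagonal and invokes Theorem~2 of \citet{NJW}. It therefore has to examine four conditions, concerning Cheeger constants, degrees and weights between clusters. In doing so it takes the similarities between different clusters to be $o_p(1)$, although for a fixed tuning parameter they have positive limits.

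Our proof uses the rank of the limiting matrix. If learners $i$ and $j$ have regression functions $f_i$ and $f_j$, their similarity converges to
\[
\exp\bigl(-2a\|f_i-f_j\|_2^2\bigr),
\]
where $a$ is the tuning parameter. This matrix has one distinct row for each cluster, and these rows are linearly independent because the Gaussian kernel is strictly positive definite. Its leading eigenvectors thus span exactly the vectors that are constant on clusters, whatever the size of the off-diagonal blocks.

This note makes three contributions. First, it proves exact recovery for a given number of clusters, using only Chebyshev's inequality and elementary linear algebra. Second, it identifies a condition on training errors that the original proof uses without listing it, and shows by an example that it cannot be omitted. Third, it shows that the penalized criterion proposed for the number of clusters fails, and obtains exact recovery with an eigenvalue count in its place.

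\subsection{Related work}

The ingredients of the proof come from the following areas.

\textit{Block models.} The eigenvectors of a block-constant matrix are known to identify the blocks when the matrix of block values is nonsingular. See \citet[Lemma~3.1]{RCY} and \citet[Lemma~2.1]{LR}. The closest result is \citet[Lemma~3.3]{QR}, which includes the row normalization used by SEC. Our Lemma~\ref{lem:cluster} is a fixed-dimensional version of this principle. In those papers nonsingularity is a hypothesis, whereas for SEC it can be proved. They also allow the matrix to grow, and so they align sample and population eigenvectors by a rotation and then bound the number of $k$-means mistakes. With a fixed number of learners, we can skip both steps by computing the limit of the $k$-means objective for each partition. The identity we use to locate the eigenvectors is the simplest case of the residual argument of \citet{DK}.

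\textit{Positive definite kernels.} The positive definiteness of the Gaussian kernel and its strict form are classical \citep{Sch,Mic}. We include a standard proof, based on the linear independence of exponentials.

\textit{Latent groups and their number.} \citet{YGV} apply spectral clustering to individual regression estimates in panel data. Estimating a rank or a number of groups by counting eigenvalues beyond a threshold is also a familiar idea; see, for example, \citet{LL} and \citet{CM}.

Section~\ref{sec:problem} gives the model, and Section~\ref{sec:method} recalls SEC and states the theorem. Section~\ref{sec:con} concludes. The assumptions and the complete proof are in Appendix~\ref{app:proof}, and the counterexamples are in Appendix~\ref{app:examples}.

\section{Problem}\label{sec:problem}

There are $L$ learners with mutually independent datasets $\D_1,\ldots,\D_L$. The dataset $\D_i$ consists of $n_i$ independent observations from
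\[
Y=f_i(\bm X)+\varepsilon_i,\qquad \bm X\sim P_{\bm X},
\]
where $\varepsilon_i$ is independent of $\bm X$ and has mean zero, variance $\sigma_i^2$ and a finite fourth moment. This includes the Gaussian noise of \citet{YGD}. Put $n=n_1+\cdots+n_L$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L_2(P_{\bm X})$ and $L_\infty(P_{\bm X})$, and functions that agree almost everywhere are identified.

Let $f^{(1)},\ldots,f^{(K)}$ be the distinct functions among $f_1,\ldots,f_L$, and define $z(i)$ by $f_i=f^{(z(i))}$. The true clusters are the level sets of $z$, and the task is to recover them.

\section{Method}\label{sec:method}

We recall the three steps of SEC.

\medskip
\noindent\textbf{Step 1 [Select]}: Learner $i$ has a finite set $\M_i$ of candidate methods. It trains each of them on one half of $\D_i$ and picks one with the least mean squared error on the other half. Refitting that method on all of $\D_i$ gives $\hat f_i$.

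\medskip
\noindent\textbf{Step 2 [Exchange]}: The learners compute the losses
\[
\hat e_{i\to j}=\frac1{n_j}\sum_{(y,\bm x)\in\D_j}\bigl(y-\hat f_i(\bm x)\bigr)^2,
\qquad \hat e_i=\hat e_{i\to i},
\]
and the dissimilarities $v_{ij}=|\hat e_{i\to j}-\hat e_j|+|\hat e_{j\to i}-\hat e_i|$ for $i\ne j$, with $v_{ii}=0$.

\medskip
\noindent\textbf{Step 3 [Cluster]}: For a fixed $a>0$, set $\m S_{ij}=\exp(-av_{ij})$ and $\lap=\m D^{-1/2}\m S\m D^{-1/2}$, where $\m D$ is the diagonal matrix of row sums of $\m S$. Let the columns of $\m U\in\mathbb R^{L\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\lap$. Rescale the rows of $\m U$ to unit vectors $\bm w_1,\ldots,\bm w_L$. The labels $c_1,\ldots,c_L$ are those of a partition $\mathcal S_1,\ldots,\mathcal S_K$ of the learners that minimizes the $k$-means objective
\begin{equation}\label{eq:kmeans}
W=\sum_{t=1}^K\frac1{2|\mathcal S_t|}\sum_{i,j\in\mathcal S_t}\|\bm w_i-\bm w_j\|^2 .
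\end{equation}
Ties and zero rows may be handled arbitrarily.

\begin{rem}[Unknown $K$]
When $K$ is not supplied, Algorithm~1 of \citet{YGD} calls for determining it from the sorted eigenvalues of $\m S$. We do so by setting
\begin{equation}\label{eq:Khat}
\hat K=\text{the number of eigenvalues of $\m S$ greater than $\sqrt{\lambda_n}$},
\end{equation}
counted with multiplicity, where $\lambda_n>0$ is a penalty level. This rule differs from the penalized $k$-means criterion of their Remark~2, to which their algorithm refers. Appendix~\ref{app:examples} shows that the latter is inconsistent, so some change is necessary.
\end{rem}

\begin{rem}[Training errors]
Assumptions~\ref{as:size}--\ref{as:cand} in the appendix follow from those listed by \citet{YGD}. Assumption~\ref{as:train} says that $\hat e_i=\sigma_i^2+O_p(r_n)$ for some $r_n\to0$. It is absent from their list, but their proof of Lemma~2 uses it in the expansion of $\hat e_j$, with
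\begin{equation}\label{eq:rate}
r_n=\max_i\max\{n_i^{-1/2},u_{n_i}^2\},
\end{equation}
where $u_m$ is the nonparametric rate at sample size $m$. Under their listed assumptions alone, SEC can be wrong with probability tending to one (Appendix~\ref{app:examples}).
\end{rem}

We can now state the recovery theorem.

\begin{thm}\label{thm}
Let Assumptions~\ref{as:size}--\ref{as:train} hold, and fix any $a>0$. With probability tending to one as $n\to\infty$, the labels from SEC satisfy
\[
c_i=c_j\iff f_i=f_j\qquad\text{for all }i,j.
\]
The same holds when Step~3 is run with $\hat K$ in place of $K$, provided that $\lambda_n\to0$ and $r_n^2/\lambda_n\to0$.
\end{thm}

\begin{rem}[Range of penalties]
For the rate \eqref{eq:rate}, the conditions on $\lambda_n$ read $\lambda_n=o(1)$ and $\max\{n_i^{-1},u_{n_i}^4\}=o(\lambda_n)$ for all $i$. These are the conditions in Lemma~3 of \citet{YGD}.
\end{rem}

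\section{Conclusion}\label{sec:con}

The exchanged losses of SEC estimate squared distances between regression functions, and exponentiation turns these distances into a kernel matrix of rank $K$. This one fact accounts for the recovery of the clusters and of their number. It also explains why the tuning parameter may be held at any positive value.

\appendix
\section{Technical proofs}\label{app:proof}

\subsection{Notation}

We write $\pto$ for convergence in probability and $\|\cdot\|_F$ for the Frobenius norm. All matrices have fixed size, so their convergence may be read entrywise. The membership matrix $\m Z\in\{0,1\}^{L\times K}$ has $\m Z_{is}=1$ exactly when $z(i)=s$, and it has rank $K$. The $k$th largest eigenvalue of a symmetric matrix $\m A$ is $\mu_k(\m A)$. It is a continuous function of $\m A$.

\subsection{Assumptions}

For $\delta\in\M_i$, let $\hat\delta_m$ be the function that $\delta$ fits to $m$ observations of learner $i$.

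\begin{assumption}\label{as:size}
$L$ is fixed, and every $n_i\to\infty$ as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{as:bound}
There is a constant $M$ such that $\|f_i-f_j\|_\infty\le M$ and $\|\hat\delta_m-f_i\|_\infty\le M$ for all $i$, $j$, $m$ and $\delta\in\M_i$.
\end{assumption}

\begin{assumption}\label{as:cand}
There is a sequence $u_m\to0$ such that each $\delta\in\M_i$ is either \emph{consistent}, meaning that $\|\hat\delta_m-f_i\|_2=O_p(u_m)$, or \emph{misspecified}, meaning that $\|\hat\delta_m-f_i\|_2$ is bounded away from zero in probability. Each $\M_i$ contains a consistent method.
\end{assumption}

\begin{assumption}\label{as:train}
For some sequence $r_n\to0$, we have $\hat e_i=\sigma_i^2+O_p(r_n)$ for all $i$. We take $r_n$ to be at least the right side of \eqref{eq:rate}.
\end{assumption}

In the numbering of \citet{YGD}, our first assumption follows from their Assumption~1, the second from their Assumptions~2 and~5, and the third from their Assumptions~3 and~4. Their nonparametric methods and their correctly specified parametric methods are all consistent in our sense.

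Since $r_n$ may decrease arbitrarily slowly, Assumption~\ref{as:train} asks only that $\hat e_i\pto\sigma_i^2$. By the triangle inequality, this holds whenever the average of $(\hat f_i-f_i)^2$ over the learner's own design points is $o_p(1)$.

\subsection{Proof of Theorem~\ref{thm} for given $K$}

There is one lemma for each step of SEC.

\subsubsection{Step 1}

We only need cross-validation to discard the misspecified methods.

\begin{lemma}\label{lem:select}
Under Assumptions~\ref{as:size}--\ref{as:cand}, $\|\hat f_i-f_i\|_2=O_p(u_{n_i})$, and
\[
\hat e_{i\to j}=\sigma_j^2+\|\hat f_i-f_j\|_2^2+O_p(n_j^{-1/2})\qquad\text{for }i\ne j.
\]
\end{lemma}

\begin{proof}
Let $g$ be a random function with $\|g-f_j\|_\infty\le2M$, tested on $m$ observations of learner $j$ that are independent of $g$. Given $g$, the squared residuals are independent, with mean $\sigma_j^2+\|g-f_j\|_2^2$ and variance at most $\E(2M+|\varepsilon_j|)^4$. By Chebyshev's inequality, their average is
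\begin{equation}\label{eq:test}
\sigma_j^2+\|g-f_j\|_2^2+O_p(m^{-1/2}).
\end{equation}
Taking $g=\hat f_i$ with $i\ne j$ gives the second claim.

Now apply \eqref{eq:test} to the validation losses of learner $i$. For a consistent method the loss is $\sigma_i^2+o_p(1)$. For a misspecified method it exceeds $\sigma_i^2$ by an amount bounded away from zero in probability. As $\M_i$ is finite, a consistent method is selected with probability tending to one. On that event $\|\hat f_i-f_i\|_2$ is at most the maximum of $\|\hat\delta_{n_i}-f_i\|_2$ over the consistent methods, which is $O_p(u_{n_i})$.
\end{proof}

\subsubsection{Step 2}

Next we find the limit of the similarity matrix.

\begin{lemma}\label{lem:exchange}
Under Assumptions~\ref{as:size}--\ref{as:train}, $\m S\pto\m Z\m B\m Z^\T$, where the $K\times K$ matrix
\[
\m B_{st}=\exp\bigl(-2a\|f^{(s)}-f^{(t)}\|_2^2\bigr)
\]
is positive definite.
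\end{lemma}

\begin{proof}
Lemma~\ref{lem:select} and Assumption~\ref{as:train} give
\begin{equation}\label{eq:v}
v_{ij}=\|\hat f_i-f_j\|_2^2+\|\hat f_j-f_i\|_2^2+O_p(r_n).
\end{equation}
This also holds for $i=j$, since $\|\hat f_i-f_i\|_2^2=O_p(r_n)$. Hence $v_{ij}\pto2\|f_i-f_j\|_2^2$, which is the stated convergence.

The functions $2\sqrt a\,(f^{(s)}-f^{(1)})$ span a space of dimension at most $K$, so we may identify them isometrically with distinct vectors $\bm g_s\in\mathbb R^K$. Put $\phi_s(\bm x)=\exp(\bm g_s^\T\bm x-\|\bm g_s\|^2)$ and let $\bm\xi\sim\mathcal N(0,\m I_K)$. Then
\[
\E\,\phi_s(\bm\xi)\phi_t(\bm\xi)=\exp\bigl(-\|\bm g_s-\bm g_t\|^2/2\bigr)=\m B_{st},
\]
so $\bm b^\T\m B\bm b=\E\bigl(\sum_tb_t\phi_t(\bm\xi)\bigr)^2\ge0$. Suppose this vanishes for some $\bm b\ne0$. By continuity, $\sum_tb_t\phi_t$ is identically zero. Among the indices with $b_s\ne0$, choose $s$ with $\|\bm g_s\|$ largest. Every other such index $t$ satisfies
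\[
\bm g_t^\T\bm g_s<\tfrac12\bigl(\|\bm g_t\|^2+\|\bm g_s\|^2\bigr)\le\|\bm g_s\|^2 .
\]
Therefore $0=\sum_tb_t\phi_t(\tau\bm g_s)/\phi_s(\tau\bm g_s)\to b_s$ as $\tau\to\infty$, a contradiction.
\end{proof}

\subsubsection{Step 3}

Finally, any limit of this form determines the output of spectral clustering.

\begin{lemma}\label{lem:cluster}
Let $\m Z$ be the membership matrix of any map $z$ from $\{1,\ldots,L\}$ onto $\{1,\ldots,K\}$, and let $\m B$ be positive definite with positive entries. If $\m S\pto\m Z\m B\m Z^\T$, then Step~3 returns the level sets of $z$ with probability tending to one.
\end{lemma}

\begin{proof}
The $i$th row sum of $\m Z\m B\m Z^\T$ is a positive number $d_{z(i)}$ that depends only on $z(i)$. Thus $\lap\pto\m A=\m Z\m C\m Z^\T$, where $\m C_{st}=\m B_{st}/\sqrt{d_sd_t}$. Since $\m C$ is positive definite and $\m Z$ has rank $K$, we have $\mu_K(\m A)>0$. Write $\lap\m U=\m U\Lambda$ with $\Lambda=\operatorname{diag}(\mu_1(\lap),\ldots,\mu_K(\lap))$. By continuity of eigenvalues, $\Lambda$ converges in probability to an invertible matrix.

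Let $\m P=\m Z(\m Z^\T\m Z)^{-1}\m Z^\T$ be the orthogonal projection that averages a vector over each level set of $z$. Since $(\m I-\m P)\m A=0$,
\[
(\m I-\m P)\m U\Lambda=(\m I-\m P)(\lap-\m A)\m U\pto0,
\]
and so $(\m I-\m P)\m U\pto0$. Both $\m U\m U^\T$ and $\m P$ are orthogonal projections of rank $K$, whence
\[
\|\m U\m U^\T-\m P\|_F^2=2K-2\operatorname{tr}(\m U^\T\m P\m U)=2\|(\m I-\m P)\m U\|_F^2\pto0 .
\]
The entries of $\m U\m U^\T$ are the inner products of the rows of $\m U$. As $\m P_{ii}>0$, these rows are nonzero with probability tending to one, and
\[
\bm w_i^\T\bm w_j\pto\frac{\m P_{ij}}{\sqrt{\m P_{ii}\m P_{jj}}}
=\begin{cases}1,&z(i)=z(j),\\0,&z(i)\ne z(j).\end{cases}
\]
Because $\|\bm w_i-\bm w_j\|^2=2-2\bm w_i^\T\bm w_j$, the objective \eqref{eq:kmeans} of each fixed partition satisfies
\[
W\pto\sum_{t=1}^K\frac{\#\{(i,j)\in\mathcal S_t\times\mathcal S_t:\ z(i)\ne z(j)\}}{|\mathcal S_t|}.
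\]
This limit is zero for the partition into level sets of $z$. Any other partition into $K$ parts has a part on which $z$ is not constant, so its limit is positive. There are finitely many partitions, and the lemma follows.
\end{proof}

\subsubsection{Summary}

Lemma~\ref{lem:exchange} supplies the hypothesis of Lemma~\ref{lem:cluster} for the true clusters. This proves the theorem for given $K$. \qed

\subsection{Proof of Theorem~\ref{thm} for unknown $K$}

It suffices to show that $\hat K=K$ with probability tending to one. By Lemma~\ref{lem:exchange}, $\mu_K(\m S)$ has a positive limit. Since $\lambda_n\to0$, we get $\hat K\ge K$ with probability tending to one. This settles the case $K=L$. For $K<L$, it remains to bound $\mu_{K+1}(\m S)$ from above by $O_p(r_n)$, because $r_n=o(\sqrt{\lambda_n})$.

The kernel of $\m Z^\T$ has dimension $L-K$, so the min--max principle gives
\[
\mu_{K+1}(\m S)\le\max\{\bm x^\T\m S\bm x:\ \|\bm x\|=1,\ \m Z^\T\bm x=0\}.
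\]
This kernel is spanned by the differences $\bm 1_i-\bm 1_{i'}$ of coordinate vectors with $z(i)=z(i')$. It is therefore enough to show that
\[
(\bm 1_i-\bm 1_{i'})^\T\m S(\bm 1_j-\bm 1_{j'})=O_p(r_n)
\]
whenever $z(i)=z(i')=s$ and $z(j)=z(j')=t$, where $s=t$ is allowed. Put $\alpha_{it}=\exp(-a\|\hat f_i-f^{(t)}\|_2^2)$. By \eqref{eq:v}, $\m S_{ij}=\alpha_{it}\alpha_{js}+O_p(r_n)$, and likewise for the other three entries. The left side thus equals
\[
(\alpha_{it}-\alpha_{i't})(\alpha_{js}-\alpha_{j's})+O_p(r_n).
\]
The map $x\mapsto\exp(-ax^2)$ is Lipschitz, so the first factor is $O(\|\hat f_i-\hat f_{i'}\|_2)$, which is $O_p(\sqrt{r_n})$ by Lemma~\ref{lem:select}. The same holds for the second factor. \qed

\section{Further discussion of the training errors and the penalized criterion}\label{app:examples}

The examples below explain the formulation of Theorem~\ref{thm}. They are not used in its proof.

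\paragraph{Training errors.}
Assumptions~1--6 of \citet{YGD} do not control a fitted function at its own design points. To see that this matters, take $L=3$, $X$ uniform on $[0,1]$, standard normal noise, $f_1=f_2=0$ and $f_3=1$. Give each learner one nonparametric method satisfying those assumptions. An example is the regressogram with $\lceil\sqrt m\rceil$ equal bins, truncated to $[-2,2]$, whose error here has exact order $m^{-1/4}$.

Now alter the methods so that, at its own training points, the fitted function of learner $1$, $2$ or $3$ takes the value $0$, $1$ or $0$, respectively. The fits remain bounded and change only on null sets, so all six assumptions still hold. The law of large numbers gives $(\hat e_1,\hat e_2,\hat e_3)\pto(1,2,2)$, and Lemma~\ref{lem:select} gives $\hat e_{i\to j}\pto1+(f_i-f_j)^2$ for $i\ne j$. Hence
\[
v_{12}\pto1,\qquad v_{13}\pto1,\qquad v_{23}\pto0 .
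\]
Lemma~\ref{lem:cluster} applies with $\m B_{11}=\m B_{22}=1$ and $\m B_{12}=e^{-a}$. It shows that SEC with $K=2$ returns $\{1\},\{2,3\}$ with probability tending to one, for every $a>0$. The true clusters are $\{1,2\},\{3\}$.

If one is willing to modify SEC, no condition on training errors is needed. Replace $\hat e_i$ by the smallest validation loss in Step~1. That loss converges in probability to $\sigma_i^2$ by \eqref{eq:test}, so Assumption~\ref{as:train} holds automatically and the proof is unchanged.

\paragraph{The penalized criterion.}
\citet{YGD} propose to minimize $W_k+k\lambda_n$ over a grid of values of $k$. Here $W_k$ is the minimum of \eqref{eq:kmeans} for $k$ clusters, computed from $k$ eigenvectors as in the proof of their Lemma~3. Since $\lap$ has positive entries, the entries of its leading eigenvector all have the same sign. For $k=1$ the normalized rows therefore coincide, and $W_1=0$. If the grid contains $1$, the criterion selects it for every dataset.

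Removing $1$ from the grid does not restore consistency. Let $L=K=4$, and let the regression functions be $2h_1+h_2$, $2h_1-h_2$, $-2h_1+h_2$ and $-2h_1-h_2$, where $h_1,h_2$ are bounded and orthonormal. Under Assumptions~\ref{as:size}--\ref{as:train}, Lemma~\ref{lem:exchange} gives
\[
\m S\pto\begin{pmatrix}1&p\\p&1\end{pmatrix}\otimes\begin{pmatrix}1&q\\q&1\end{pmatrix},
\qquad p=e^{-32a}<q=e^{-8a}.
\]
The limit has constant row sums and four distinct eigenvalues $(1\pm p)(1\pm q)$. Its two leading eigenvectors are $(1,1,1,1)^\T/2$ and $(1,1,-1,-1)^\T/2$. Eigenvectors of simple eigenvalues vary continuously up to sign, so $W_2\pto0$. If $\lambda_n\to0$ slowly enough, as their conditions permit, then $W_2+2\lambda_n<4\lambda_n$ with probability tending to one. The criterion then prefers $k=2$ to the true value $4$.

\end{document}
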